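\documentclass[12pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\var}{{\rm var}}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{document}

\title{\bf A short proof of asymptotic normality for machine learning estimators of genetic relatedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-0.6in}

\begin{abstract}
In this paper, we give a short proof of the main theorem of Guo, Qian, Shi, Yang and Zhou (2023), which states that their cross-fitted estimators of genetic covariance and genetic correlation are asymptotically linear and normal. The proof rests on one algebraic identity and one elementary inequality for averages in $L^{4/3}$. It treats covariance, variances and general link functions together, for any overlap and any ratio of sample sizes. Four technical conditions of the original argument turn out to be unnecessary, and the remainder for the covariance obeys a finite-sample bound. We also correct some formulas in the original statements and supply a nondegeneracy assumption without which their normality claim is false.

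\medskip
\noindent{\it Keywords:} Genetic covariance; Genetic correlation; Cross-fitting; von Bahr--Esseen inequality.
\end{abstract}

\section{Introduction}

Genetic relatedness describes how far two traits are driven by the same genetic variants. Let $Y$ and $Z$ be real-valued traits, let $X\in\mathbb{R}^p$ collect the variants, and write $m(X)=E(Y\mid X)$ and $h(X)=E(Z\mid X)$. The genetic covariance and the genetic correlation are
\begin{align*}
I=\cov\{m(X),h(X)\},\qquad \rho=\frac{I}{\sqrt{\var\{m(X)\}\var\{h(X)\}}}.
\end{align*}

\citet{wang} estimated $I$ from possibly overlapping samples by adding two residual corrections to a plug-in estimator based on generalized linear working models. They exploited the product form of the bias, and noted that setting $Z=Y$ gives an estimator of $\var\{m(X)\}$. \citet{zhang} studied cross-fitted estimation of explained variance when the labeled and unlabeled samples have very different sizes. \citet{guo} allowed arbitrary learners for $m$ and $h$. Their main result is the asymptotic linearity and normality of the resulting estimators. It appears as their Theorem 4.1 for general links, and as their Theorems 2.3 and 3.1, under a weaker rate condition, for the identity link.

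Their proof is long. The estimator is a sum of three averages. The first is expanded into four terms, three of which are expanded again; the second is symmetric to the first; and the third is expanded into nine terms. The shortest general approach that we know separates an empirical process term from a second-order bias and bounds the former by Chebyshev's inequality \citep{chernozhukov,hines,kennedy}. However, that approach requires a separate verification that the estimated influence function converges in $L^2$; see, for example, condition (B2$'$) of \citet{williamson}. Here the verification needs extra assumptions on weighted estimation errors. For the correlation, the convergence can fail even under all the assumptions of \citet{guo} (Remark~\ref{rem:L2}).

We keep the familiar distinction between centered terms and second-order terms, but remove this verification. The observation is that every centered remainder is the product of an estimation error, which is $o(n^{-1/4})$ in $L^2$, and a factor controlled by a fourth moment. The product is therefore $o(n^{-1/4})$ in $L^{4/3}$. Averaging centered variables in $L^{4/3}$ gains a further $n^{-1/4}$, which is exactly what is needed. This last fact is a case of the inequality of \citet{vonbahr}, which \citet{chernozhukov} use for variance estimation. We prove the case we need by the classical truncation argument. We have not seen it used to dispense with $L^2$ convergence of the influence function.

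The simplification has three parts. Firstly, one identity displays the whole remainder, and each term in it is bounded directly from the rate and moment conditions. Conditions 2.3, 2.4, 4.4 and 4.5 of \citet{guo} are never used. Secondly, the empirical centering is removed in one step, instead of being carried through every product. Thirdly, the remaining hypotheses concern one trait at a time, so the same lemma applies to the pairs $(Y,Y)$ and $(Z,Z)$, and the correlation needs no further estimates.

Sections~\ref{sec:cov} and \ref{sec:cor} state the results for genetic covariance and genetic correlation, and Section~\ref{sec:gen} states them for general links. Section~\ref{sec:dis} contains a brief discussion. All proofs are in the Appendix. The estimators and influence functions throughout are those of \citet{guo}.

\section{Estimation for genetic covariance}\label{sec:cov}

Let $(X_i,Y_i,Z_i)$, $i\in\D=\D_y\cup\D_z$, be independent copies of $(X,Y,Z)$. We observe $(X_i,Y_i)$ for $i\in\D_y$ and $(X_i,Z_i)$ for $i\in\D_z$. The index sets are treated as fixed, and $T_{y,i}$ and $T_{z,i}$ denote their indicators. Put
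\[
N_y=|\D_y|,\quad N_z=|\D_z|,\quad N_0=|\D_y\cap\D_z|,\quad N=|\D|,\quad K=\min(N_y,N_z).
\]
Limits are taken as $K\to\infty$, with no restriction on $N_0$ or $N_y/N_z$. Note that $o_p(K^{-1/2})$ means the same as $o_p(N_y^{-1/2}+N_z^{-1/2})$. Write
\begin{gather*}
\epsilon=Y-m(X),\quad \eta=Z-h(X),\quad \sigma^2(X)=E(\epsilon^2\mid X),\quad \delta^2(X)=E(\eta^2\mid X),\\
u=m(X)-E(Y),\quad v=h(X)-E(Z),\quad \epsilon^*=\epsilon v,\quad \eta^*=\eta u,\quad \xi^*=uv-I.
\end{gather*}

\begin{condition}\label{c:mom}
The variables $\sigma(X)$, $\delta(X)$, $u$ and $v$ have finite fourth moments.
\end{condition}

We first record the efficiency bound. It serves to interpret the theorems and is not used in their proof. For this purpose only, let $(T_y,T_z)$ be random and, under the true law, independent of $(X,Y,Z)$, with $\pi_y=E(T_y)>0$ and $\pi_z=E(T_z)>0$. Under a general law of $O=(X,T_y,T_z,T_yY,T_zZ)$, the parameter is defined through $m(X)=E(Y\mid X,T_y=1)$ and $h(X)=E(Z\mid X,T_z=1)$.

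\begin{proposition}\label{p:eif}
Under Condition~\ref{c:mom}, the efficient influence function of $I$ in the nonparametric model for $O$ is $S_{yz}=T_y\epsilon^*/\pi_y+T_z\eta^*/\pi_z+\xi^*$.
\end{proposition}

To define the estimator, divide the individuals, independently of the data, into halves $\D_1$ and $\D_2$. Each half contains $n_y=N_y/2$ members of $\D_y$ and $n_z=N_z/2$ members of $\D_z$. Fit $\hat m$ and $\hat h$ on $\D_1$. Let $\PP_y$, $\PP_z$ and $\PP_n$ denote averages over $\D_2\cap\D_y$, $\D_2\cap\D_z$ and $\D_2$. With $\bar Y=\PP_yY$ and $\bar Z=\PP_zZ$, and with the argument $X$ suppressed, set
\begin{align}\label{eq:In}
I_n=\PP_y\{(Y-\hat m)(\hat h-\bar Z)\}+\PP_z\{(Z-\hat h)(\hat m-\bar Y)\}+\PP_n\{(\hat m-\bar Y)(\hat h-\bar Z)\}.
\end{align}
Exchanging the halves gives $I_n'$, and $I_n^*=(I_n+I_n')/2$. Rate conditions are imposed on the fits from both halves. Their expectations are taken over the training half and an independent $X$.

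\begin{condition}\label{c:rate}
$E\{(\hat m-m)^2\}=o(n_y^{-1/2})$ and $E\{(\hat h-h)^2\}=o(n_z^{-1/2})$.
\end{condition}

\begin{theorem}\label{t:cov}
Under Conditions~\ref{c:mom} and \ref{c:rate},
\begin{align}\label{eq:linI}
I_n^*-I=\sum_{i\in\D}S^*_{yz,i}+o_p(K^{-1/2}),\qquad
S^*_{yz,i}=\frac{T_{y,i}\epsilon_i^*}{N_y}+\frac{T_{z,i}\eta_i^*}{N_z}+\frac{\xi_i^*}{N}.
\end{align}
The sum has variance
\begin{align}\label{eq:var}
\sigma_I^2=\frac{E(\epsilon^{*2})}{N_y}+\frac{E(\eta^{*2})}{N_z}+\frac{E(\xi^{*2})}{N}+\frac{2N_0}{N_yN_z}E(\epsilon^*\eta^*).
\end{align}
If $\liminf K\sigma_I^2>0$, then $\sigma_I^{-1}(I_n^*-I)\overset{d}{\to}N(0,1)$.
\end{theorem}

\begin{remark}\label{rem:nondeg}
\citet{guo} omit the factor $2$ in \eqref{eq:var} and state no nondegeneracy assumption. Some such assumption is necessary, even when $\sigma_I>0$. Let $X$ and $Z$ be independent random signs and let $Y=X$, so that $I=0$ and $\sigma_I^2=1/N_z$. Take $n_z=n_y^3$, $\hat m=(1+\alpha)X$ and $\hat h=\beta X$, where $\alpha=n_y^{-1/3}$ and $\beta=n_z^{-1/3}$. All the conditions of \citet{guo} hold. Up to $O_p(n_z^{-1/2})$, the three averages in \eqref{eq:In} equal $-\alpha\beta$, $-(1+\alpha)\beta$ and $(1+\alpha)\beta$. Since $\alpha\beta=n_z^{-4/9}$, we get $I_n^*/\sigma_I\to-\infty$ in probability.

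The assumption holds automatically unless one of $\epsilon^*,\eta^*,\xi^*$ vanishes almost surely. Indeed, $N_0\le\sqrt{N_yN_z}$ gives
\[
\sigma_I^2\ge\Bigl[\{E(\epsilon^{*2})/N_y\}^{1/2}-\{E(\eta^{*2})/N_z\}^{1/2}\Bigr]^2+E(\xi^{*2})/N.
\]
The first term has order $1/K$ when $N_y/N_z$ is sufficiently large or small, and the second has that order otherwise.
\end{remark}

\begin{remark}
If $(N_y,N_z,N_0)/N\to(\pi_y,\pi_z,E(T_yT_z))$, then $N\sigma_I^2\to\var(S_{yz})$, so $I_n^*$ attains the bound in Proposition~\ref{p:eif}. This bound refers to the nonparametric model for $O$, in which \citet{guo} carry out their point-mass calculation. We make no efficiency claim for smaller models.
\end{remark}

\section{Estimation for genetic correlation}\label{sec:cor}

Whenever $\rho$ is considered, $B^y=E(u^2)$ and $B^z=E(v^2)$ are assumed positive, so that $\rho$ is defined. Using the first trait in both positions of \eqref{eq:In} gives
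\[
\hat B^y=2\PP_y\{(Y-\hat m)(\hat m-\bar Y)\}+\PP_n\{(\hat m-\bar Y)^2\},
\]
and using the second gives $\hat B^z$. Let $\rho_n=I_n/(\hat B^y\hat B^z)^{1/2}$, with an arbitrary value if $\hat B^y\hat B^z\le0$. Exchanging the halves gives $\rho_n'$, and $\rho_n^*=(\rho_n+\rho_n')/2$. Put
\begin{align}\label{eq:Syy}
S^*_{yy,i}=\frac{2T_{y,i}\epsilon^*_{y,i}}{N_y}+\frac{u_i^2-B^y}{N},\qquad
S^*_{zz,i}=\frac{2T_{z,i}\eta^*_{z,i}}{N_z}+\frac{v_i^2-B^z}{N},
\end{align}
where $\epsilon_y^*=\epsilon u$ and $\eta_z^*=\eta v$.

\begin{theorem}\label{t:cor}
Under Conditions~\ref{c:mom} and \ref{c:rate},
\begin{align}\label{eq:linrho}
\rho_n^*-\rho=\sum_{i\in\D}\left(\frac{S^*_{yz,i}}{\sqrt{B^yB^z}}-\rho\frac{S^*_{yy,i}}{2B^y}-\rho\frac{S^*_{zz,i}}{2B^z}\right)+o_p(K^{-1/2}).
\end{align}
If the variance $\sigma_\rho^2$ of the sum satisfies $\liminf K\sigma_\rho^2>0$, then $\sigma_\rho^{-1}(\rho_n^*-\rho)\overset{d}{\to}N(0,1)$.
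\end{theorem}

\begin{remark}\label{rem:L2}
The estimated influence function need not be square integrable here. Take fully overlapping samples, bounded traits and $X$ uniform on $(0,1)$, with $\hat h=h$ and $\hat m=m+n_y^{-1/3}X^{-1/4}$. Conditions 2.1--2.4 of \citet{guo} all hold. Yet $\hat B^y$ is the average of $(Y-\bar Y)^2-(Y-\hat m)^2$, which has infinite variance.
\end{remark}

\section{Generalized genetic covariance and correlation}\label{sec:gen}

For discrete traits, the genetic values are often compared on the scale of known links $g_1$ and $g_2$. In this section we redefine
\[
u=g_1(m)-E\{g_1(m)\},\qquad v=g_2(h)-E\{g_2(h)\}.
\]
As before, $I=E(uv)$, $B^y=E(u^2)$, $B^z=E(v^2)$, $\rho=I/\sqrt{B^yB^z}$ and $\xi^*=uv-I$. The residual terms become
\[
\epsilon^*=g_1'(m)\epsilon v,\quad \eta^*=g_2'(h)\eta u,\quad \epsilon_y^*=g_1'(m)\epsilon u,\quad \eta_z^*=g_2'(h)\eta v.
\]

\begin{condition}\label{c:link}
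For $j=1,2$, the link $g_j$ is differentiable on $\mathbb{R}$, $|g_j'|\le C$, and $g_j'$ is Lipschitz with constant $L$.
\end{condition}

\begin{condition}\label{c:mom2}
Condition~\ref{c:mom} holds for the present $u$ and $v$.
\end{condition}

The logit link is covered when the true and fitted probabilities lie in a fixed compact subinterval of $(0,1)$, since it can be continued linearly outside that interval.

\begin{proposition}\label{p:eif2}
Under Conditions~\ref{c:link} and \ref{c:mom2}, the conclusion of Proposition~\ref{p:eif} holds with the present definitions.
\end{proposition}

With $\bar g_1=\PP_ng_1(\hat m)$ and $\bar g_2=\PP_ng_2(\hat h)$, the estimator is
\begin{align}\label{eq:Ing}
I_n={}&\PP_y[g_1'(\hat m)(Y-\hat m)\{g_2(\hat h)-\bar g_2\}]+\PP_z[g_2'(\hat h)(Z-\hat h)\{g_1(\hat m)-\bar g_1\}]\notag\\
&+\PP_n[\{g_1(\hat m)-\bar g_1\}\{g_2(\hat h)-\bar g_2\}].
\end{align}
From it, $\hat B^y$, $\hat B^z$, $I_n^*$ and $\rho_n^*$ are formed as in the preceding sections.

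\begin{condition}\label{c:rate2}
$E\{(\hat m-m)^4\}=o(n_y^{-1})$ and $E\{(\hat h-h)^4\}=o(n_z^{-1})$.
\end{condition}

\begin{theorem}\label{t:gen}
Under Conditions~\ref{c:link}--\ref{c:rate2}, the following hold with the definitions of this section.

\noindent{\rm(a)} The expansions \eqref{eq:linI} and \eqref{eq:linrho} and the variance formula \eqref{eq:var} are valid.

\noindent{\rm(b)} If $\liminf K\sigma_I^2>0$, then $\sigma_I^{-1}(I_n^*-I)\overset{d}{\to}N(0,1)$. If $\liminf K\sigma_\rho^2>0$, then $\sigma_\rho^{-1}(\rho_n^*-\rho)\overset{d}{\to}N(0,1)$.
\end{theorem}

Formula \eqref{eq:Syy} corrects two misprints in \citet{guo}. Their Theorem 3.1 omits the denominators, and their Theorem 4.1 has an extra link derivative in the terms divided by $N$.

\section{Conclusions and discussions}\label{sec:dis}

Fourth moments and the rate $o(n^{-1/4})$ are by themselves enough for the limit theorems of \citet{guo}. The additional conditions in that paper come from measuring the remainder in $L^2$, and they disappear when it is measured in $L^1$. We have not revisited their separate results on consistency without sample splitting and on variance estimation.

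The constant in Lemma~\ref{l:main} below depends only on $C$, $L$ and bounds for the four moments. Hence \eqref{eq:linI} remains valid when the law and the dimension $p$ vary with the sample size, provided these quantities stay bounded. The same is true of \eqref{eq:linrho} if $B^y$ and $B^z$ stay away from zero. The proof of normality also carries over if the variable $M^2$ in its last step is uniformly integrable.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\emph{Notation:} Adding constants to the links changes neither the parameters nor the estimators, so we assume that $u=g_1(m)$ and $v=g_2(h)$. Sections~\ref{sec:cov} and \ref{sec:cor} then correspond to $g_1(x)=x-E(Y)$ and $g_2(x)=x-E(Z)$, with $C=1$ and $L=0$. The norm $\|W\|_q=(E|W|^q)^{1/q}$ averages over all randomness, including the training half. The symbol $\lesssim$ hides a constant depending only on $C$, $L$ and bounds for the four moments.

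\medskip

\emph{Proof of Propositions~\ref{p:eif} and \ref{p:eif2}:} Let $\psi(O)$ be bounded with mean zero, and consider the submodel $dP_\theta=(1+\theta\psi)\,dP$. Bayes' formula gives
\[
m_\theta-m=\frac{\theta E(T_y\epsilon\psi\mid X)}{\pi_y+\theta E(T_y\psi\mid X)},
\]
which for small $\theta$ is bounded by a multiple of $|\theta|\sigma(X)$. By dominated convergence, $u_\theta=g_1(m_\theta)$ has $L^2$ derivative $\dot u=g_1'(m)E(T_y\epsilon\psi\mid X)/\pi_y$ at zero. The analogous statement holds for $v_\theta=g_2(h_\theta)$. Both have mean $O(\theta)$ under $P_\theta$, so $I(P_\theta)=E\{(1+\theta\psi)u_\theta v_\theta\}+O(\theta^2)$. Its derivative at zero is $E(\dot uv+u\dot v+\psi uv)=E(S_{yz}\psi)$. The scores $\psi$ are dense in the space of centered square-integrable functions of $O$, and this space contains $S_{yz}$. Thus $S_{yz}$ is the efficient influence function. \qed

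\medskip

The theorems follow from two lemmas.

\begin{lemma}\label{l:avg}
If $W_1,\dots,W_\ell$ are independent and identically distributed given a $\sigma$-field $\mathcal F$, then
\[
\Bigl\|\frac1\ell\sum_{i=1}^\ell W_i-E(W_1\mid\mathcal F)\Bigr\|_1\le3\ell^{-1/4}\|W_1\|_{4/3}.
\]
\end{lemma}

\begin{proof}
Rescale so that $\|W_1\|_{4/3}=1$. Split $W_i=U_i+V_i$, where $U_i=W_i\mathbb{I}(|W_i|\le\ell^{3/4})$. Then $E(U_1^2)\le\ell^{1/2}$ and $E|V_1|\le\ell^{-1/4}$. Using the conditional variance for the $U_i$ and the triangle inequality for the $V_i$, the left side is at most $\{E(U_1^2)/\ell\}^{1/2}+2E|V_1|\le3\ell^{-1/4}$.
\end{proof}

\begin{lemma}\label{l:main}
Let $r=\|\hat m-m\|_q+\|\hat h-h\|_q$. Take $q=2$ for the estimator \eqref{eq:In} under Condition~\ref{c:mom}, and $q=4$ for the estimator \eqref{eq:Ing} under Conditions~\ref{c:link} and \ref{c:mom2}. In both cases,
\[
\bigl\|I_n-I-\PP_y\epsilon^*-\PP_z\eta^*-\PP_n\xi^*\bigr\|_1\lesssim K^{-1/4}r+r^2+K^{-1}.
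\]
\end{lemma}

\begin{proof}
Write $\hat u=g_1(\hat m)$, $\hat v=g_2(\hat h)$, $\hat e=g_1'(\hat m)(Y-\hat m)$ and $\hat f=g_2'(\hat h)(Z-\hat h)$. Both estimators have the form
\[
F(s,t)=\PP_y\{\hat e(\hat v-t)\}+\PP_z\{\hat f(\hat u-s)\}+\PP_n\{(\hat u-s)(\hat v-t)\},
\]
with $(s,t)=(\bar Y-EY,\bar Z-EZ)$ in \eqref{eq:In} and $(s,t)=(\PP_n\hat u,\PP_n\hat v)$ in \eqref{eq:Ing}. Define the errors
\[
a=\hat u-u,\qquad b=\hat v-v,\qquad c=g_1'(\hat m)(m-\hat m),\qquad w=g_1'(\hat m)\hat v-g_1'(m)v,
\]
which depend only on $X$ and the training half. The bounds on the links give $|a|,|c|\le C|\hat m-m|$, $|b|\le C|\hat h-h|$, $|w|\le C|b|+L|\hat m-m||v|$ and, by the mean value theorem, $|a+c|\le L(\hat m-m)^2$. Since $L=0$ when $q=2$, in both cases
\begin{align}\label{eq:sizes}
\|a\|_2+\|b\|_2+\|c\|_2+\|w\|_2\lesssim r,\qquad \|a+c\|_2\lesssim r^2.
\end{align}

\emph{The identity.} Since $\hat e=g_1'(\hat m)\epsilon+c$, we have
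\[
\hat e\hat v=\epsilon^*+\epsilon w-av+cb+(a+c)v,\qquad \hat u\hat v=I+\xi^*+av+bu+ab.
\]
Therefore
\begin{gather}
F(0,0)-I-\PP_y\epsilon^*-\PP_z\eta^*-\PP_n\xi^*=R_y+R_z+\PP_n(ab),\label{eq:id}\\
R_y=\PP_y(\epsilon w)+(\PP_n-\PP_y)(av)+\PP_y\{cb+(a+c)v\},\notag
\end{gather}
where $R_z$ is $R_y$ with the traits interchanged.

By \eqref{eq:sizes} and the Cauchy--Schwarz inequality, the products $ab$, $cb$ and $(a+c)v$ have $L^1$ norm $\lesssim r^2$, and hence so do their averages. For the other two terms of $R_y$, the inequality $E(|\epsilon|^{4/3}\mid X)\le\sigma^{4/3}(X)$ and H\"older's inequality give
\[
\|\epsilon w\|_{4/3}\le\|\sigma(X)\|_4\|w\|_2\lesssim r,\qquad \|av\|_{4/3}\le\|a\|_2\|v\|_4\lesssim r.
\]
Given the training half, $\PP_y(\epsilon w)$ has mean zero, while $\PP_n(av)$ and $\PP_y(av)$ have the same mean. Each average has at least $K/2$ terms, so Lemma~\ref{l:avg} bounds both terms in $L^1$ by a multiple of $K^{-1/4}r$. By symmetry, the right side of \eqref{eq:id} has $L^1$ norm $\lesssim K^{-1/4}r+r^2$.

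\emph{The centering.} We have
\begin{align}\label{eq:center}
F(s,t)-F(0,0)=st-t(\PP_y\hat e+\PP_n\hat u)-s(\PP_z\hat f+\PP_n\hat v).
\end{align}
Each of $\PP_y\hat e=\PP_y\{g_1'(\hat m)\epsilon\}+\PP_yc$ and $\PP_n\hat u=\PP_nu+\PP_na$ is an average of centered uncorrelated variables of bounded variance, plus a term of $L^2$ norm $\lesssim r$. Each therefore has $L^2$ norm $\lesssim K^{-1/2}+r$. The same bound holds for $\bar Y-EY$ and for the corresponding averages of the second trait. By the Cauchy--Schwarz inequality, \eqref{eq:center} has $L^1$ norm $\lesssim K^{-1}+r^2$.
\end{proof}

\emph{Proof of Theorems~\ref{t:cov}, \ref{t:cor} and \ref{t:gen}:} Either rate condition gives $r=o(K^{-1/4})$, so the bound in Lemma~\ref{l:main} is $o(K^{-1/2})$. Averaging over the two halves proves \eqref{eq:linI}. By the moment condition, $\epsilon^*$, $\eta^*$, $\epsilon_y^*$, $\eta_z^*$, $\xi^*$, $u^2-B^y$ and $v^2-B^z$ are centered and square integrable. Conditioning on $X$ gives $E(\epsilon^*\xi^*)=E(\eta^*\xi^*)=0$, and \eqref{eq:var} follows.

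The proof of Lemma~\ref{l:main} assumes no relation between the two traits or their fits. Of the three index sets, it uses only that each consists of at least $K/2$ members of $\D_2$. It therefore applies with the first trait in both positions, and gives
\[
\hat B^y-B^y=2\PP_y\epsilon_y^*+\PP_n(u^2-B^y)+o_p(K^{-1/2}).
\]
The analogous expansion holds for $\hat B^z$. In particular, $(I_n,\hat B^y,\hat B^z)-(I,B^y,B^z)=O_p(K^{-1/2})$, so Taylor's formula yields
\[
\rho_n-\rho=\frac{I_n-I}{\sqrt{B^yB^z}}-\rho\frac{\hat B^y-B^y}{2B^y}-\rho\frac{\hat B^z-B^z}{2B^z}+O_p(K^{-1}).
\]
Substituting the three expansions and averaging over the halves proves \eqref{eq:linrho}.

It remains to check Lindeberg's condition. In both \eqref{eq:linI} and \eqref{eq:linrho} the summands are independent and centered. The $i$th is bounded in absolute value by $\omega_iM_i$, where $\omega_i=T_{y,i}/N_y+T_{z,i}/N_z+1/N$ and the $M_i$ are copies of a fixed square-integrable variable $M$. For $M$ one may take a multiple of the sum of the absolute values of the seven variables listed above. Since $\omega_i\le3/K$ and $\sum_i\omega_i=3$, we have $\sum_i\omega_i^2\le9/K$. With $\tau=\sigma_I$ or $\tau=\sigma_\rho$, the Lindeberg ratio at level $\lambda>0$ is thus at most
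\[
\frac{9}{K\tau^2}\,E\{M^2\,\mathbb{I}(M>\lambda K\tau/3)\}.
\]
If $\liminf K\tau^2>0$, then $K\tau\to\infty$ and this ratio tends to zero. Moreover, the remainder $o_p(K^{-1/2})$ is then $o_p(\tau)$. The Lindeberg--Feller theorem and Slutsky's lemma complete the proof. \qed

\begin{thebibliography}{9}

\bibitem[Chernozhukov et~al.(2018)]{chernozhukov}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018).
Double/debiased machine learning for treatment and structural parameters.
{\em The Econometrics Journal}, 21:C1--C68.

\bibitem[Guo et~al.(2023)]{guo}
Guo, X., Qian, Y., Shi, H., Yang, W., and Zhou, N. (2023).
Semiparametric efficient estimation of genetic relatedness with machine learning methods.
arXiv:2304.01849.

\bibitem[Hines et~al.(2022)]{hines}
Hines, O., Dukes, O., Diaz-Ordaz, K., and Vansteelandt, S. (2022).
Demystifying statistical learning based on efficient influence functions.
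{\em The American Statistician}, 76:292--304.

\bibitem[Kennedy(2022)]{kennedy}
Kennedy, E.~H. (2022).
Semiparametric doubly robust targeted double machine learning: a review.
arXiv:2203.06469.

\bibitem[von Bahr and Esseen(1965)]{vonbahr}
von Bahr, B. and Esseen, C.-G. (1965).
Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.
{\em The Annals of Mathematical Statistics}, 36:299--303.

\bibitem[Wang et~al.(2021)]{wang}
Wang, J., Li, S., and Li, H. (2021).
A unified approach to robust inference for genetic covariance.
arXiv:2106.04106.

\bibitem[Williamson et~al.(2021)]{williamson}
Williamson, B.~D., Gilbert, P.~B., Simon, N.~R., and Carone, M. (2021).
A general framework for inference on algorithm-agnostic variable importance.
arXiv:2004.03683.

\bibitem[Zhang and Bradic(2022)]{zhang}
Zhang, Y. and Bradic, J. (2022).
High-dimensional semi-supervised learning: in search of optimal inference of the mean.
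{\em Biometrika}, 109:387--403.

\end{thebibliography}

\end{document}
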